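# Factor-Based Covariance Estimation by POETRY: Counterexamples and a Short Proof of Corrected Guarantees

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the main theorem of Zou and Zhao on POETRY, a nonconvex estimator of a low-rank plus sparse covariance matrix. The theorem asserts linear convergence up to a squared Frobenius error of order $(rd+s\log d)/n$. It cannot be proved at full strength, because it is false as stated: we give counterexamples with a diagonal sparse component, for every permitted step size. We then prove corrected statements. Under row sparsity and a larger sample size, the asserted statistical rate and linear convergence hold for a row-capped form of the algorithm. They hold for POETRY itself under two further conditions, neither of which can be omitted. Without row sparsity, we bound the error of POETRY over a finite horizon when the sparse component has small absolute row sums. The proofs rest on one matrix identity and the basic inequality of least squares, and never align the loading matrices.**

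***Index Terms*—Covariance matrix estimation, factor models, hard thresholding, preconditioned gradient descent, counterexample.**

## I. Introduction

When many variables are driven by a few common factors, their covariance matrix is the sum of a low-rank matrix and a residual covariance, which is often sparse. The POET estimator [2] extracts the first part by principal components and the second by thresholding. Convex relaxation [3] estimates the two jointly. For dimension $d$, rank $r$, sparsity $s$ and $n$ samples, it attains a squared error of order $rd/n+s\log d/n+s/d^2$. Alternating minimization for this model is studied in [4].

Zou and Zhao [1] proposed POETRY, which improves POET by alternating a preconditioned gradient step with hard thresholding. Their main result [1, Theorem 5] asserts linear convergence to the same error without the term $s/d^2$.

In this paper, we show that this assertion is false, and we give short proofs of corrected versions. The argument in [1] aligns the loading matrices, introduces a scaled distance, and estimates six terms in its expansion. We follow the low-rank matrix itself. Its update has a closed form, which contracts by the triangle inequality. Thresholding and initialization are both projections, so one inequality handles both. Beyond standard linear algebra and the law of large numbers, the only result we import is the bound on the singular values of a Gaussian matrix.

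Section II recalls the claim and related work, and Section III describes the row-capped algorithm. Section IV states the results and Section V concludes. All proofs are in the Appendix.

*Notation.* We write $\|X\|_{\mathrm F}$ and $\|X\|_2$ for the Frobenius and spectral norms, $\|X\|_\infty$ for the largest absolute entry, and $\|X\|_{2,\infty}$ for the largest Euclidean norm of a row. The pseudoinverse is $X^\dagger$, the entrywise product is $\circ$, and the block-diagonal sum is $\oplus$. The matrix $X_\Omega$ agrees with $X$ on $\Omega$ and vanishes elsewhere. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive absolute constants.

## II. Covariance Estimation under the Factor Model

Let $d\ge2$ and let $x_1,\dots,x_n\in\mathbb R^d$ be independent $\mathcal N(0,\Sigma_\star)$ vectors, where
$$\Sigma_\star=L_\star+\Psi_\star .$$
Both components are positive semidefinite, $L_\star$ has rank $r\ge1$, and $\Psi_\star$ has $s$ nonzero entries. Let $\sigma$ be the smallest positive eigenvalue of $L_\star$. Put $S=\frac1n\sum_ix_ix_i^\top$ and $N=S-\Sigma_\star$.

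### A. The Existing Estimator

Let $H_\tau$ keep $\tau$ entries of largest magnitude and set the rest to zero, with ties broken arbitrarily. POETRY takes $B_0\in\mathbb R^{d\times r}$ such that $B_0B_0^\top$ is a best rank-$r$ approximation of $S$. It then iterates
$$
\begin{aligned}
L_t&=B_tB_t^\top,\qquad \Psi_t=H_\tau(S-L_t),\qquad \Sigma_t=L_t+\Psi_t,\\
B_{t+1}&=B_t-\eta\,(\Sigma_t-S)B_t(B_t^\top B_t)^{-1}.
\end{aligned}\tag{1}
$$

The hypotheses of [1, Theorem 5] are Assumptions 1 and 2 below, $n>48rd/\sigma^2$, $\tau\asymp s$, and $\frac{2-\sqrt2}{20}<\eta<\frac12$. Its conclusion for the output after $T$ steps is
$$
\|\Sigma_T-\Sigma_\star\|_{\mathrm F}^2\le c_1\frac{rd}{n}+c_2\frac{s\log d}{n}+c_3\rho^T\sigma^2,\qquad \rho=2(1-10\eta)^2,\tag{2}
$$
with probability at least $\min\{1-2e^{-C_1d},\,1-2d^{-C_2}\}$ and with universal constants.

### B. Relation to Robust PCA

The closest analyses concern robust PCA and low-rank recovery, and we use several of their ideas.

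- The preconditioned step appears in [5] and is analyzed by Tong, Ma and Chi [6], whose scaled distance is adapted in [1].
- Zhang and Yang [7] contract the Frobenius error of the low-rank matrix itself, for manifold gradient methods. Their analysis is the nearest to ours in method. The curvature estimate (10), which we reprove, is Lemma 4.1 of Wei, Cai, Chan and Leung [8].
- The separation of row-sparse matrices from incoherent subspaces goes back to [9]. Truncation by rows and columns is used in [10], and is combined with a global cardinality constraint in [11].
- Thresholding before the spectral step appears in [3, Section 3.5] and [10]. The bound on the rows of a spectral initializer through its eigenvector equation follows [12], [13].

## III. The Row-Capped Algorithm

Let $H_{\tau,m}$ keep $m$ entries of largest magnitude in each row and then apply $H_\tau$. This gives a nearest point, in Frobenius norm, among matrices with at most $\tau$ nonzero entries in total and at most $m$ in each row. Indeed, an optimal support can be chosen among the $m$ largest entries of each row, and any $\tau$ of those are feasible.

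*Row-capped POETRY* makes two changes to (1).

1. It uses $H_{\tau,m}$ in place of $H_\tau$.
2. It takes $L_0=B_0B_0^\top$ to be a nearest positive semidefinite matrix of rank at most $r$ to $S-H_{\tau,m}(S)$.

To compute $L_0$, take the top $r$ eigenpairs of the symmetric part and replace negative eigenvalues by zero. An iteration still costs $O(rd^2)$. The output may be symmetrized without increasing its error.

## IV. Main Theory

### A. Preliminaries

The first two assumptions are those of [1]. The third is used only in Theorem 2.

**Assumption 1.** $\Sigma_\star$ is positive definite and $\|\Sigma_\star\|_2\le\mu$.

**Assumption 2.** $\|L_\star\|_\infty\le k/d$.

**Assumption 3.** Each row of $\Psi_\star$ has at most $m$ nonzero entries, where $m$ is an integer with $1\le m\le c\,d\sigma^2/k^2$.

Note that $\sigma\le\mu$ and $\sigma\le\operatorname{tr}L_\star\le k$. When $k/\sigma$ is bounded, Assumption 3 allows a constant fraction of every row to be nonzero.

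### B. Counterexamples

**Theorem 1.** *There are models with diagonal $\Psi_\star$ and $s=d$, satisfying Assumptions 1 and 2 with $\mu=k=3$, in which POETRY almost surely behaves as follows, for every fixed $\eta>0$ and $T\ge0$.*

*(a) For every even $d\ge4$ and $\sigma\in(0,\frac12]$, there is such a model with $r=2$ in which, for every $\tau\le(d-2)^2/2$,*
$$\liminf_{n\to\infty}\|\Sigma_T-\Sigma_\star\|_{\mathrm F}^2\ge\tfrac18 .$$

*(b) For every $d=3j+2$ with $j\ge1$ and every $\gamma\in(0,1]$, there is such a model with $r=\sigma=1$ and $\|\Psi_\star\|_2\le2\gamma$ in which, for $\tau=2s$,*
$$\lim_{n\to\infty}\|\Sigma_T-\Sigma_\star\|_{\mathrm F}^2\ge\frac{\gamma^2}{20}\cdot\frac{s}{d^2}.$$

Part (a) refutes (2) for any fixed ratio $\tau/s$. Fix a large $d$, so that the asserted probability is positive. If $\rho<1$, choose $T$ with $c_3\rho^T\sigma^2<1/8$, which is possible even if $c_3$ depends on the model. If $\rho\ge1$, obtain the same inequality by taking $T=1$ and $\sigma$ small. In both cases the probability of (2) tends to zero as $n\to\infty$.

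The two failures have different causes. In (a), the initializer selects the wrong subspace. In (b), it is arbitrarily accurate, but thresholding spends its budget on one row and column.

Three steps of the proof in [1] are invalid. Its Proposition 14 requires a quantity exceeding $\mu+k$ to be less than $\sigma$. Its inequality (23) inserts upper bounds for $|J_1|$ and $|J_3|$ with negative coefficients. A factor $s$ in its inequality (26) is absorbed into the constants.

### C. The Corrected Convergence Theorem

**Theorem 2.** *Suppose Assumptions 1–3 hold, $\tau\ge s$, $0<\eta\le\frac12$, and $n\ge C\mu^2(rd+\tau\log d)/\sigma^2$. Consider either*

*(i) row-capped POETRY; or*

*(ii) POETRY, provided that $\sqrt r\,\|\Psi_\star\|_2\le c\sigma$ and that at least $\tau-m$ entries of $\Psi_\star$ have magnitude at least*
$$\beta=\sigma/\sqrt m+C\mu\sqrt{(\log d)/n}.$$

*Then, with probability at least $1-2/d$, for all $t\ge0$,*
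$$
\|\Sigma_t-\Sigma_\star\|_{\mathrm F}^2\le\underbrace{C\mu^2\,\frac{rd+\tau\log d}{n}}_{\text{statistical error}}+\underbrace{(1-\eta/2)^{2t}\sigma^2}_{\text{optimization error}} .
$$

For $\tau\asymp s$, the statistical error is the one asserted in (2). The bound covers all step sizes in [1], and its contraction factor does not involve the condition number of $L_\star$. Neither proviso in (ii) can be omitted. Theorem 1(a) with $\tau=s$ shows this for the first, and Theorem 1(b) for the second.

Besides Assumption 3 and the alternatives (i) and (ii), Theorem 2 departs from (2) in two ways. The sample size includes $\mu^2$ and $\tau\log d$, as is tacitly required before (25) in [1]. The contraction factor also differs. The factor $\rho$ exceeds one for $\eta>(2+\sqrt2)/20$, and at $\eta=1/10$ it asserts convergence in a single step.

### D. An Error Bound without Row Sparsity

The next result concerns the unmodified algorithm. It allows any $\tau\ge s$ and needs no lower bound on the entries of $\Psi_\star$. Put $\psi=\max_i\sum_j|(\Psi_\star)_{ij}|$.

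**Theorem 3.** *Suppose Assumptions 1 and 2 hold, $\tau\ge s$, and $0<\eta\le\frac12$. Fix $T$, and set*
$$
\ell=1+\eta T,\qquad \zeta^2=\mu^2\,\frac{rd+\tau\log d}{n}+\frac{\ell k\tau}{\sigma}\Big(\frac{\mu^2}{n}+\frac{k^2}{d^2}\Big).
$$
*If $\sqrt r\,\psi+\zeta\le c\sigma/\ell$, then, with probability at least $1-2/d$, POETRY satisfies*
$$\|\Sigma_t-\Sigma_\star\|_{\mathrm F}^2\le C\zeta^2+(1-\eta/2)^{2t}\sigma^2\qquad(0\le t\le T).$$

By Theorem 1(b), a term of order $s/d^2$ is unavoidable here. It is harmless when $n\le d^2$. To see this, regard $\mu,k,\sigma,\eta$ as constants and let $\tau\asymp s$. Put $x=n/(rd+s\log d)$ and $T=\lceil\eta^{-1}\log x\rceil$, which is the order of iteration count proposed in [1]. Then $\ell\le2+\log x\le2+\log d$, so $\zeta^2=O(1/x)$. If $x$ exceeds a large constant and $\sqrt r\,\psi\le c\sigma/(2\ell)$, the theorem applies and gives
$$\|\Sigma_T-\Sigma_\star\|_{\mathrm F}^2=O\Big(\frac{rd+s\log d}{n}\Big).$$

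## V. Conclusions

A bounded spectrum and the spikiness condition do not make POETRY consistent, so its stated guarantee needs correction. We have recovered the asserted statistical rate, with linear convergence, under explicit additional hypotheses. We have not determined whether the dependence on $T$ in Theorem 3 can be removed.

## Appendix

Write
$$\Delta_t=L_t-L_\star,\qquad \delta_t=\|\Delta_t\|_{\mathrm F},\qquad D_t=\Psi_t-\Psi_\star,\qquad G_t=\Sigma_t-S=\Delta_t+D_t-N,$$
and put $\varepsilon=\sqrt r\|N\|_2+\sqrt\tau\|N\|_\infty$. Let $P_t$ and $P_\star$ be the orthogonal projectors onto the ranges of $L_t$ and $L_\star$, and let $Q_t=I-P_t$ and $Q_\star=I-P_\star$. Since $\sigma P_\star\preceq L_\star$, Assumption 2 gives
$$\|P_\star\|_{2,\infty}^2=\max_i(P_\star)_{ii}\le\nu:=\frac{k}{d\sigma}.\tag{3}$$
We drop the index $t$ when discussing a single step.

### A. Auxiliary Lemmata

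**Lemma 4.** *If $n\ge d$, then with probability at least $1-2/d$,*
$$\|N\|_2\le C\mu\sqrt{d/n},\qquad \|N\|_\infty\le C\mu\sqrt{(\log d)/n}.$$

*Proof.* For $n\ge p$, all singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt p+y$ of $\sqrt n$, with probability at least $1-2e^{-y^2/2}$ [14, Corollary 5.35]. With that probability, a given $p\times p$ principal submatrix of $N$ therefore has spectral norm at most $\mu(2\theta+\theta^2)$, where $\theta=(\sqrt p+y)/\sqrt n$. Take $y^2=6\log d$ and a union bound over $N$ and its $2\times2$ principal submatrices. ∎

**Lemma 5.** *Let $\tau\ge s$, and for the row-capped algorithm let Assumption 3 hold. If $\Omega$ is the support of $D_t$, then $|\Omega|\le2\tau$ and*
$$\|D_t\|_{\mathrm F}\le2\|(\Delta_t)_\Omega\|_{\mathrm F}+3\sqrt\tau\|N\|_\infty,\qquad\text{so}\qquad\|\Sigma_t-\Sigma_\star\|_{\mathrm F}\le3\delta_t+3\varepsilon.\tag{4}$$
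*Moreover,*
$$\delta_0\le\begin{cases}3\sqrt r\,\|\Psi_\star\|_2+3\varepsilon&\text{for POETRY},\\ 6k\sqrt{m/d}+6\varepsilon&\text{for row-capped POETRY}.\end{cases}\tag{5}$$

*Proof.* Let $X$ be a nearest point to $X_\star+W$ in a set containing $X_\star$. Expanding $\|X-X_\star-W\|_{\mathrm F}^2\le\|W\|_{\mathrm F}^2$ gives the usual basic inequality
$$\|X-X_\star\|_{\mathrm F}^2\le2\langle W,X-X_\star\rangle.\tag{6}$$
With $X=\Psi_t$ and $W=N-\Delta_t$, it yields $\|D_t\|_{\mathrm F}\le2\|(N-\Delta_t)_\Omega\|_{\mathrm F}$, and (4) follows.

For POETRY, apply (6) with $X=L_0$ and $W=\Psi_\star+N$. Since $\Delta_0$ has rank at most $2r$, we get $\delta_0\le2\sqrt{2r}\|W\|_2$.

For the row-capped algorithm, $W=N-D'$ with $D'=H_{\tau,m}(S)-\Psi_\star$. Hence $\delta_0\le3\sqrt r\|N\|_2+2\|D'\|_{\mathrm F}$. The matrix $D'$ has at most $2md$ nonzero entries, so (4), with $L_t$ replaced by zero, gives $\|D'\|_{\mathrm F}\le3k\sqrt{m/d}+3\sqrt\tau\|N\|_\infty$. ∎

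### B. The Contraction Proposition

If $B=B_t$ has rank $r$, then $B(B^\top B)^{-1}=L^\dagger B$. Thus $B_{t+1}=(I-\eta GL^\dagger)B$, and
$$L_{t+1}=(L-\eta G)P\,(I-\eta L^\dagger G^\top)=L-\eta(GP+PG^\top)+\eta^2GL^\dagger G^\top.\tag{7}$$
Whenever $\delta\le\sigma/20$, Weyl's inequality shows that $B$ has rank $r$ and that
$$\|L^\dagger\|_2\le\frac{20}{19\sigma}.\tag{8}$$

**Proposition 6.** *Let $0<\eta\le\frac12$ and $\omega\ge0$. If $\max\{\delta_t,6\omega\}\le\sigma/20$ and $\|(D_t-N)P_t\|_{\mathrm F}\le\delta_t/6+\omega$, then*
$$\delta_{t+1}\le(1-\eta/2)\delta_t+3\eta\omega\le\max\{\delta_t,6\omega\}.\tag{9}$$

*Proof.* Put $Z=(D-N)P$ and $z=\|Z\|_{\mathrm F}$. Since $\Delta P+P\Delta=\Delta+P\Delta P-Q\Delta Q$, identity (7) reads
$$\Delta_{t+1}=\big[(1-\eta)(\Delta-P\Delta P)+(1-2\eta)P\Delta P\big]+\eta Q\Delta Q-\eta(Z+Z^\top)+\eta^2GL^\dagger G^\top .$$
The two matrices in the bracket are orthogonal, so the bracket has Frobenius norm at most $(1-\eta)\delta$. From $Q\Delta=-QL_\star$ we obtain
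$$\|Q\Delta Q\|_{\mathrm F}=\|Q\Delta L_\star^\dagger\Delta Q\|_{\mathrm F}\le\delta^2/\sigma\le\delta/20.\tag{10}$$
Also $\|GP\|_{\mathrm F}\le\delta+z\le\sigma/15$. By (8), the last term has norm at most $\eta^2\|GP\|_{\mathrm F}^2\|L^\dagger\|_2\le\eta(\delta+z)/20$. Adding these bounds gives
$$\delta_{t+1}\le(1-0.9\eta)\delta+2.05\,\eta z.$$
Now substitute $z\le\delta/6+\omega$. ∎

If (9) holds at every step before $t$, then $\delta_t\le(1-\eta/2)^t\delta_0+6\omega$. With $\delta_0\le\sigma/20$ and (4), this gives
$$\|\Sigma_t-\Sigma_\star\|_{\mathrm F}^2\le(1-\eta/2)^{2t}\sigma^2+C(\omega^2+\varepsilon^2).\tag{11}$$

### C. Proof of Theorem 1

Fix the model and let $n\to\infty$, so that $S\to\Sigma_\star$ almost surely. In both examples the $r$th eigenvalue of $\Sigma_\star$ exceeds the next one. Hence $L_0\to\bar L$, the best rank-$r$ approximation of $\Sigma_\star$. Let $\bar P$ be the projector onto its range.

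If $L_t\to\bar L$, then $P_t\to\bar P$, $L_t^\dagger\to\bar L^\dagger$, and $G_t$ stays bounded. We check below that also $G_t\bar P\to0$. Then (7) gives $L_{t+1}\to\bar L$, and by induction this holds at every fixed step. It remains to evaluate $\Sigma_T-\Sigma_\star=G_T+N$.

*(a)* Let $p=d-2$, and let $u,v\in\mathbb R^p$ have entries $u_i=1/\sqrt p$ and $v_i=(-1)^i/\sqrt p$. Take
$$L_\star=0_2\oplus(uu^\top+\sigma vv^\top),\qquad\Psi_\star=3I_2\oplus I_p .$$
Then $\|L_\star\|_\infty\le3/d$, the spectrum of $\Sigma_\star$ lies in $[1,3]$, and $\bar L=3I_2\oplus0_p$. If $L_t\to\bar L$, then
$$S-L_t\to0_2\oplus(I_p+uu^\top+\sigma vv^\top).$$
The matrix $-G_t$ consists of the entries of $S-L_t$ that $H_\tau$ discards. Its first two columns therefore tend to zero, that is, $G_t\bar P\to0$. All $p^2$ entries of the limiting lower block are at least $1/(2p)$, and at least $p^2/2$ of these positions are discarded. Hence $\liminf\|G_T\|_{\mathrm F}^2\ge1/8$.

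*(b)* Let $p=2j+2$ and $\alpha=1+\gamma$. In $\mathbb R^p$, put $u=(1,\dots,1)^\top/\sqrt p$ and $b=(\alpha,1,\dots,1)^\top/\sqrt p$. Let $\Gamma$ be diagonal with $\Gamma_{ii}=b^\top b-(u^\top b)u_i/b_i$. Explicitly,
$$\Gamma_{11}=\frac{\alpha^2-1}{p}+\frac{\gamma(p-1)}{\alpha p},\qquad\Gamma_{ii}=\frac{\alpha\gamma}{p}\quad(i\ge2),$$
and these numbers lie in $(0,2\gamma]$. Take
$$L_\star=uu^\top\oplus0_j,\qquad\Psi_\star=\Gamma\oplus\frac{\gamma}{2p}I_j .$$
Assumptions 1 and 2 hold with $\mu=k=3$. By construction $(uu^\top+\Gamma)b=(b^\top b)b$. This matrix and vector have positive entries, so $b^\top b>1$ is the simple top eigenvalue by the Perron–Frobenius theorem. Thus $\bar L=bb^\top\oplus0_j$.

The matrix $uu^\top+\Gamma-bb^\top$ has first diagonal entry $\gamma(p-1)/(\alpha p)$ and remaining diagonal entries $\alpha\gamma/p$. The other entries of its first row and column equal $-\gamma/p$, and the rest vanish. It therefore has exactly $3p-2=2d=\tau$ nonzero entries, each of magnitude at least $\gamma/p$.

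If $L_t\to\bar L$, then for large $n$ the operator $H_\tau$ keeps exactly these positions. Hence $G_t\to-(0_p\oplus\frac{\gamma}{2p}I_j)$. This limit annihilates $\bar P$, and its squared norm is $j\gamma^2/(4p^2)\ge\gamma^2/(20d)$. ∎

### D. Proof of Theorem 2

Work on the event of Lemma 4. By the hypotheses, (3) and (5), suitable $c$ and $C$ ensure
$$\max\{\delta_0,6\varepsilon\}\le\sigma/20,\qquad\sqrt{3m\nu}\le1/40,$$
and, in case (ii), $\|N\|_\infty\le\beta/4$. Suppose inductively that $\delta=\delta_t\le\sigma/20$.

We first show that each row of $D$ has at most $3m$ nonzero entries. In case (i) this is immediate. In case (ii), let $\mathcal A$ be the set of positions where $|(\Psi_\star)_{ij}|\ge\beta$, and $\mathcal F$ the set where $|\Delta_{ij}|\ge\beta/4$. Then $|\mathcal F|\le16\delta^2/\beta^2\le m$, so $|\mathcal A\setminus\mathcal F|\ge\tau-2m$. The entries of $S-L=\Psi_\star+N-\Delta$ have magnitude above $\beta/2$ on $\mathcal A\setminus\mathcal F$, and below $\beta/2$ outside $\operatorname{supp}\Psi_\star\cup\mathcal F$. So $H_\tau$ keeps either all of the former or none of the latter. Either way, it keeps at most $2m$ entries outside $\operatorname{supp}\Psi_\star$, which proves the claim.

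By (3), each row $y^\top$ of $D$ now satisfies
$$\|P_\star y\|_2\le\sqrt\nu\sum_i|y_i|\le\sqrt{3m\nu}\,\|y\|_2.$$
Also $Q_\star P=Q_\star\Delta L^\dagger$ has spectral norm at most $1/19$, by (8). Together with (4), these give
$$\|(D-N)P\|_{\mathrm F}\le\Big(\frac1{40}+\frac1{19}\Big)\|D\|_{\mathrm F}+\sqrt r\|N\|_2\le\frac\delta6+\varepsilon .$$
Proposition 6 applies with $\omega=\varepsilon$ and closes the induction. The theorem follows from (11) and Lemma 4. ∎

### E. Proof of Theorem 3

The hypotheses imply $n\ge d$, so we may work on the event of Lemma 4. Put
$$a=k/\sqrt d+\|N\|_2,\qquad w_t=\|L_t\|_{2,\infty},\qquad\omega=3\varepsilon+32a\sqrt{\tau\nu\ell}.$$
The rows of $L_\star$ and of $L_\star+N$ have norm at most $a$, and $\omega\le C\zeta$. By (5) and $\|\Psi_\star\|_2\le\psi$, a small $c$ makes each of $\delta_0$, $6\omega$ and $\psi$ at most $\sigma/(20\ell)$. We prove by induction that, for $t\le T$,
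$$\delta_t\le\frac{\sigma}{20\ell},\qquad w_t^2\le(1+\eta/\ell)^t(4+\eta t)\,a^2.\tag{12}$$

Since $P=LL^\dagger$, whenever (8) holds, any matrix $X$ with absolute row sums at most $\psi$ satisfies
$$\|XP\|_{2,\infty}\le\psi\,w\,\|L^\dagger\|_2\le\frac{w}{10\ell}.\tag{13}$$
Applying this to $L_0=(L_\star+N)P_0+\Psi_\star P_0$ gives $w_0\le a+w_0/10$. Thus (12) holds at $t=0$. Assume it at some $t<T$. Then $w^2\le4e\ell a^2$, so $\|\Delta\|_{2,\infty}\le5a\sqrt\ell$.

*The Frobenius error.* Decompose
$$\Delta=(\Delta P_\star+P_\star\Delta-P_\star\Delta P_\star)+Q_\star\Delta Q_\star .$$
By (3) and $\sigma\sqrt\nu\le a$, the entries of the first part have magnitude at most $2\sqrt\nu\|\Delta\|_{2,\infty}+\nu\delta\le11a\sqrt{\nu\ell}$. The second part equals $Q_\star\Delta L^\dagger\Delta Q_\star$ and has Frobenius norm at most $\delta/19$. Hence (4) gives
$$\|(D-N)P\|_{\mathrm F}\le\frac{2\delta}{19}+22a\sqrt{2\tau\nu\ell}+3\varepsilon\le\frac\delta6+\omega .$$
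Proposition 6 yields (9), and with it the first half of (12) at $t+1$. We also have $\|GP\|_{\mathrm F}\le7\delta/6+\omega\le\sigma/(15\ell)$, so
$$\|I-\eta L^\dagger G^\top\|_2\le1+\frac{\eta}{10\ell}.\tag{14}$$

*The row norms.* Let $M$ be the zero-one matrix of the positions discarded by $H_\tau$. Then $G=M\circ(L-S)$, and
$$L-\eta G=\big[L-\eta M\circ L+\eta M\circ(L_\star+N)\big]+\eta M\circ\Psi_\star .$$
Each entry of the bracket is a convex combination of $L_{ij}$ and $(L_\star+N)_{ij}$, with weight at most $\eta$ on the latter. By convexity, its rows have squared norm at most $w^2+\eta a^2$. Apply (13) to $M\circ\Psi_\star$, and use (14) in the product form of (7). This gives
$$w_{t+1}^2\le\Big(1+\frac{\eta}{10\ell}\Big)^4(w^2+\eta a^2)\le\Big(1+\frac\eta\ell\Big)(w^2+\eta a^2),$$
which completes the induction. The theorem follows from (11). ∎
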